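# A short proof of learning rates for least-square regularized regression with non-iid sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Xiao (2009) stated learning rates for kernel least-square regression when the sample is strongly mixing at a polynomial rate $j^{-b}$ and its marginal distributions converge exponentially in the dual of a Hölder space. We give a short, self-contained analysis based on one identity and one elementary variance bound. It proves their main theorem as stated for $0<b\le1$, and their $L^2$ rate without its logarithmic factor. For $b>1$ their main theorem is false, as we show by an example. In that range we prove the stated rate for noise-free outputs, and the rate with the best possible exponent for general outputs.

*MSC:* 68T05; 62J02

*Keywords:* Least-square regularized regression; Non-identical distributions; Strong mixing; Reproducing kernel Hilbert space; Gaussian signs

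## 1. Introduction and main results

This paper simplifies and corrects the error analysis of Pan and Xiao (2009) for regularized regression with dependent, non-identically distributed samples.

Let $K$ be a Mercer kernel (continuous, symmetric and positive semidefinite) on a compact metric space $(X,d)$. Its reproducing kernel Hilbert space $\mathscr H_K$ is separable. With $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, every $f\in\mathscr H_K$ satisfies $f(x)=\langle f,K_x\rangle_K$ and $\|f\|_\infty\le\kappa\|f\|_K$.

We use the sampling model of Smale and Zhou (2009). In the $i$th observation $z_i=(x_i,y_i)$, the input has distribution $\rho_X^{(i)}$. Given $x_i=x$, the output has a distribution $\rho_x$ on $[-M,M]$ that does not depend on $i$. The regression function and the noise level are

$$f_\rho(x)=\int y\,d\rho_x(y),\qquad \sigma^2=\sup_{x\in X}\int (y-f_\rho(x))^2\,d\rho_x(y).$$

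For a sample $\mathbf z=\{z_i\}_{i=1}^m$ with $m\ge2$ and a parameter $\lambda>0$, the algorithm returns

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

The next four conditions are those of Pan and Xiao. They also call the process stationary, which we do not require. Fix $0<s\le1$ and $\frac12<r\le\frac32$.

**Definition 1.** For $j\ge1$, let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k\ge1$, events $A$ determined by $\{z_i\}_{i\le k}$ and events $B$ determined by $\{z_i\}_{i\ge k+j}$. Put $\alpha(0)=1$. The *polynomial strong mixing condition*, with constants $a,b>0$, is

$$\alpha(j)\le aj^{-b},\qquad j\ge1.\tag{1.2}$$

**Definition 2.** Write $\|f\|_{C^s}=\|f\|_\infty+\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$. The marginals *converge exponentially* to a probability measure $\rho_X$ if, for some $C>0$ and $0<\tau<1$,

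$$\Big|\int_X f\,d\rho_X^{(i)}-\int_X f\,d\rho_X\Big|\le C\tau^i\|f\|_{C^s},\qquad f\in C^s(X),\ i\ge1.\tag{1.3}$$

Denote the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$, and let $L_Kg=\int_XK_x\,g(x)\,d\rho_X(x)$. Let $\mu_k$ be the positive eigenvalues of $L_K$ on $L^2_{\rho_X}$. We represent the corresponding orthonormal eigenfunctions by $\varphi_k=\mu_k^{-1}L_K\varphi_k\in\mathscr H_K$. Since $\langle L_Kg,f\rangle_K=\langle g,f\rangle_\rho$, the functions $\sqrt{\mu_k}\,\varphi_k$ are orthonormal in $\mathscr H_K$.

**Definition 3.** The *regularity condition* is the following identity in $\mathscr H_K$, for some $g_\rho\in L^2_{\rho_X}$:

$$f_\rho=L_K^rg_\rho=\sum_k\mu_k^r\langle g_\rho,\varphi_k\rangle_\rho\,\varphi_k.\tag{1.4}$$

**Definition 4.** The *kernel condition* is that $K\in C^s(X\times X)$ and, for some $\kappa_{2s}>0$ and all $u,u',v,v'\in X$,

$$|K(u,v)-K(u',v)-K(u,v')+K(u',v')|\le\kappa_{2s}\,d(u,u')^s\,d(v,v')^s.\tag{1.5}$$

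Throughout, $A\lesssim B$ means $A\le\widetilde CB$ with $\widetilde C$ independent of $m$ and $\lambda$. Our two upper bounds are proved in Section 4.

**Theorem 1.** *Assume (1.2)–(1.5).*

(i) *If $0<b<1$ and $\lambda=m^{-b/(2r+1)}$, then*
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim m^{-b(r-1/2)/(2r+1)}.$$

(ii) *If $b=1$ and $\lambda=m^{-1/(2r+1)}$, then*
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim\sqrt{\log m}\;m^{-(r-1/2)/(2r+1)}.$$

(iii) *If $b>1$ and $\lambda=m^{-1/(2r+1)}$, then*
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim m^{-(r-1/2)/(2r+1)}.$$

(iv) *If $b>1$, $\sigma=0$ and $\lambda=m^{-b/(2br+1)}$, then*
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim m^{-b(r-1/2)/(2br+1)}.$$

**Theorem 2.** *Assume (1.2)–(1.5) with $b>1$, and let $\lambda=m^{-1/2}$. Then*
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\lesssim m^{-1/4}.$$

Theorem 2 is Theorem 2 of Pan and Xiao with the factor $(\log m)^{3/4}$ removed. Parts (i) and (ii) of Theorem 1 are exactly their Theorem 1 for $b\le1$. For $b>1$ they assert, with no restriction on the noise, that

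$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim\sqrt{\log m}\;m^{-b(r-1/2)/(2br+1)}\quad\text{for }\lambda=m^{-b/(2br+1)}.\tag{1.6}$$

We prove (1.6) only when $\sigma=0$. In general it is false, by the following result of Section 5.

**Theorem 3.** *For each $\frac12<r\le\frac32$ there are a space $X$, a kernel $K$ and an iid sampling process which satisfy (1.2)–(1.5) for all $b>0$ and $0<s\le1$, and for which*
$$\inf_{\lambda>0}\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\gtrsim(\log m)^{-6}\,m^{-(r-1/2)/(2r+1)}.$$

Since $b/(2br+1)>1/(2r+1)$ when $b>1$, the bound (1.6) fails for every $b>1$, and no other choice of $\lambda=\lambda(m)$ restores it. The exponent in Theorem 1(iii) is therefore the best possible. This agrees with the minimax lower rate $m^{-(r-1/2)/(2r+p)}$ known for $\mu_k\asymp k^{-1/p}$ (Blanchard and Mücke, 2018; Fischer and Steinwart, 2020). Theorem 3 uses one fixed distribution, so it also rules out constants that depend on the distribution.

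**Remark 1.** The error in Pan and Xiao (2009) lies in the proof of their Proposition 3. In their (3.6) and in the evaluation of $I_1$, the conditional mean of $(y-f(x))^2$ is taken to be $(f_\rho(x)-f(x))^2$, which omits the variance of $y$. For $f_\rho=0$ and $y=\pm1$, that proposition would force $f_{\mathbf z,\lambda}=0$ almost surely. The omission also affects their proofs for $b\le1$ and for the $L^2$ rate, although those statements are true.

The integral operator method that we follow is that of Smale and Zhou (2007). It was carried over to mixing samples with a common marginal by Sun and Wu (2010), and developed further by Chu and Sun (2013) and Sun and Lin (2022). The argument of Pan and Xiao, which is the closest to ours, imports four results:

- the Hilbert space covariance inequality of Dehling and Philipp (1982), with a moment exponent that must then be tuned;
- a perturbation bound for regularized functions under a change of measure (Smale and Zhou, 2009);
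- an embedding theorem (Zhou, 2003);
- for the $L^2$ rate, an inequality for operator square roots (Sun and Wu, 2009).

We invoke none of them. We regularize only with respect to the limit measure, so the drift becomes the mean of a single residual and is bounded by applying (1.3) to squares. The variance of that residual is reduced to the variance of bounded real variables, which is read off from Definition 1. Beyond this we need only the spectral theorem and elementary probability.

## 2. Bounding the approximation error and the drift

Let $T$ be the restriction of $L_K$ to $\mathscr H_K$. Put $T_{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}$ and $\overline T=\mathbb E\,T_{\mathbf x}$. These are positive self-adjoint operators on $\mathscr H_K$, and

$$\langle Tf,f\rangle_K=\|f\|_\rho^2,\qquad\langle\overline Tf,f\rangle_K=\frac1m\sum_{i=1}^m\int_Xf^2\,d\rho_X^{(i)}.\tag{2.1}$$

Define
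$$f_\lambda=(T+\lambda I)^{-1}Tf_\rho,\qquad w=f_\rho-f_\lambda=\lambda(T+\lambda I)^{-1}f_\rho,$$
so that $\lambda f_\lambda=Tw$. The first-order condition for (1.1) is $(T_{\mathbf x}+\lambda I)f_{\mathbf z,\lambda}=\frac1m\sum_iy_iK_{x_i}$. Subtracting $(T_{\mathbf x}+\lambda I)f_\lambda$, as in Smale and Zhou (2007), gives

$$(T_{\mathbf x}+\lambda I)(f_{\mathbf z,\lambda}-f_\lambda)=\Delta:=\frac1m\sum_{i=1}^m(y_i-f_\lambda(x_i))K_{x_i}-Tw.\tag{2.2}$$

Because $T_{\mathbf x}$ is positive and $\mathbb E(y_i\mid x_i)=f_\rho(x_i)$, it follows that

$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le\|w\|_K+\frac{\|\Delta\|_K}{\lambda},\qquad\mathbb E\Delta=(\overline T-T)w.\tag{2.3}$$

### 2.1. Approximation error

The bounds for $w$ are standard (see Smale and Zhou, 2007, 2009).

**Proposition 1.** *Under (1.4), $\|w\|_K\le\lambda^{r-1/2}\|g_\rho\|_\rho$ and $\|w\|_\rho^2\le\lambda\|f_\rho\|_K^2$.*

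**Proof.** The coefficient of $w$ along $\sqrt{\mu_k}\,\varphi_k$ is $\lambda\mu_k^{r-1/2}(\mu_k+\lambda)^{-1}\langle g_\rho,\varphi_k\rangle_\rho$. The first bound follows from $\mu_k^{r-1/2}\lambda^{3/2-r}\le\mu_k+\lambda$. The second follows from (2.1) and $\|\lambda^2T(T+\lambda I)^{-2}\|\le\lambda$. □

### 2.2. Drift

**Proposition 2.** *Under (1.3) and (1.5), $\|\overline T-T\|\lesssim1/m$.*

**Proof.** Let $\|f\|_K\le1$. Taking $u=v=x$ and $u'=v'=x'$ in (1.5) gives
$$|f(x)-f(x')|\le\|K_x-K_{x'}\|_K\le\sqrt{\kappa_{2s}}\,d(x,x')^s.$$
Hence $\|f^2\|_{C^s}\le\kappa^2+2\kappa\sqrt{\kappa_{2s}}$. By (2.1) and (1.3),
$$|\langle(\overline T-T)f,f\rangle_K|\le\frac{C\tau}{(1-\tau)m}\big(\kappa^2+2\kappa\sqrt{\kappa_{2s}}\big).$$
Since $\overline T-T$ is self-adjoint, the supremum of the left side over such $f$ is its norm. □

## 3. Estimating the sample error by Gaussian signs

Up to its constant, the next lemma also follows from Dehling and Philipp (1982); we prove it directly. The real case is the covariance bound of Ibragimov (1962). The passage to vectors borrows the Gaussian sign argument behind the little Grothendieck inequality (Rietz, 1974; Pisier, 2012, Section 5).

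**Lemma 1.** *For $1\le i\le m$, let $\xi_i$ be a measurable function of $z_i$ with values in a separable real Hilbert space. Suppose $\|\xi_i\|\le B$ and $\frac1m\sum_i\mathbb E\|\xi_i\|^2\le v$. Then*
$$\mathbb E\Big\|\frac1m\sum_{i=1}^m(\xi_i-\mathbb E\xi_i)\Big\|^2\le\frac\pi m\sum_{j=0}^{m-1}\min\{v,\,4B^2\alpha(j)\}.$$

**Proof.** Let $S=\sum_i(\xi_i-\mathbb E\xi_i)$. Suppose first that the $\xi_i$ are real. Writing $\xi_i=-B+\int_{-B}^B\mathbf 1_{\{\xi_i>t\}}\,dt$, we get
$$|\operatorname{Cov}(\xi_i,\xi_{i+j})|\le\int_{-B}^B\!\int_{-B}^B\big|\operatorname{Cov}(\mathbf 1_{\{\xi_i>t\}},\mathbf 1_{\{\xi_{i+j}>t'\}})\big|\,dt\,dt'\le4B^2\alpha(j).$$
The left side is also at most $\frac12(\mathbb E\xi_i^2+\mathbb E\xi_{i+j}^2)$. Summing over $i$ and then over $j$ gives

$$\mathbb ES^2\le2m\sum_{j=0}^{m-1}\min\{v,\,4B^2\alpha(j)\}.\tag{3.1}$$

In general, by projecting onto finitely many basis vectors and using monotone convergence, we may take the space to be $\mathbb R^n$. Let $\gamma$ be a standard Gaussian vector independent of the sample, and put
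$$\xi_i^\gamma=\|\xi_i\|\operatorname{sgn}\langle\gamma,\xi_i\rangle,\qquad S^\gamma=\sum_i(\xi_i^\gamma-\mathbb E\xi_i^\gamma).$$
Here $\mathbb E$ averages over the sample only, and $\mathbb E_\gamma$ will average over $\gamma$. The component of $\gamma$ orthogonal to a fixed vector is centered and independent of the component along it. Hence $\mathbb E_\gamma(\xi_i^\gamma\gamma)=\sqrt{2/\pi}\,\xi_i$, and by linearity $\mathbb E_\gamma(S^\gamma\gamma)=\sqrt{2/\pi}\,S$. The Cauchy–Schwarz inequality now gives
$$\|S\|^2=\frac\pi2\sup_{\|\theta\|=1}\big(\mathbb E_\gamma\,S^\gamma\langle\gamma,\theta\rangle\big)^2\le\frac\pi2\,\mathbb E_\gamma(S^\gamma)^2.$$
For each fixed $\gamma$, the variable $\xi_i^\gamma$ is a real function of $z_i$ with $|\xi_i^\gamma|\le\|\xi_i\|$. So (3.1) applies to $S^\gamma$, and taking expectations completes the proof. □

For $t>0$ put
$$V_m(t)=\frac1m\sum_{j=0}^{m-1}\min\{t,\alpha(j)\}.$$
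By (1.2), uniformly in $t$,

$$V_m(t)\le\frac1m\sum_{j=0}^{m-1}\alpha(j)\lesssim\begin{cases}m^{-b},&0<b<1,\\ m^{-1}\log m,&b=1,\\ m^{-1},&b>1.\end{cases}\tag{3.2}$$

**Proposition 3.** *Under (1.3)–(1.5), for $1/m\le\lambda\le1$,*
$$\mathbb E\|\Delta\|_K^2\lesssim\lambda^{2r+1}+V_m(\sigma^2+\lambda).$$

**Proof.** We have $\mathbb E\|\Delta\|_K^2=\|\mathbb E\Delta\|_K^2+\mathbb E\|\Delta-\mathbb E\Delta\|_K^2$. By (2.3) and Propositions 1 and 2,
$$\|\mathbb E\Delta\|_K\lesssim\lambda^{r-1/2}/m\le\lambda^{r+1/2}.$$
For the second term take $\xi_i=(y_i-f_\lambda(x_i))K_{x_i}$. Since $\|f_\lambda\|_K\le\|f_\rho\|_K$, we have $\|\xi_i\|_K\le\kappa(M+\kappa\|f_\rho\|_K)$. Conditioning on $x_i$ and using the same two propositions,
$$\frac1m\sum_i\mathbb E\|\xi_i\|_K^2\le\kappa^2\big(\sigma^2+\langle\overline Tw,w\rangle_K\big)\le\kappa^2\big(\sigma^2+\|w\|_\rho^2+\|\overline T-T\|\,\|w\|_K^2\big)\lesssim\sigma^2+\lambda.$$
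Lemma 1 therefore gives $\mathbb E\|\Delta-\mathbb E\Delta\|_K^2\lesssim V_m(\sigma^2+\lambda)$. □

## 4. Deriving the learning rates

**Proof of Theorem 1.** Each of the four choices of $\lambda$ lies in $[1/m,1]$. By (2.3) and Propositions 1 and 3,

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim\lambda^{r-1/2}+\lambda^{-1}\sqrt{V_m(\sigma^2+\lambda)}.\tag{4.1}$$

By (3.2), $V_m(\sigma^2+\lambda)\lesssim\lambda^{2r+1}$ in cases (i) and (iii), and $V_m(\sigma^2+\lambda)\lesssim\lambda^{2r+1}\log m$ in case (ii). In case (iv) we have $\sigma=0$ and $1/m=\lambda^{2r+1/b}$, so
$$V_m(\lambda)\le\frac1m\Big(\lambda+\int_0^\infty\min\{\lambda,at^{-b}\}\,dt\Big)=\frac1m\Big(\lambda+\frac{b\,a^{1/b}}{b-1}\lambda^{1-1/b}\Big)\lesssim\lambda^{2r+1}.$$
Thus the right side of (4.1) is $\lesssim\lambda^{r-1/2}$, with an extra factor $\sqrt{\log m}$ in case (ii). These are the stated rates. □

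**Proof of Theorem 2.** Let $f=f_{\mathbf z,\lambda}-f_\lambda$. By (2.2), $\|f\|_K\le\|\Delta\|_K/\lambda$ and $\langle T_{\mathbf x}f,f\rangle_K\le\langle\Delta,f\rangle_K\le\|\Delta\|_K^2/\lambda$. Hence

$$\|f\|_\rho^2=\langle T_{\mathbf x}f,f\rangle_K+\langle(T-T_{\mathbf x})f,f\rangle_K\le\big(\lambda+\|T-T_{\mathbf x}\|\big)\frac{\|\Delta\|_K^2}{\lambda^2}.\tag{4.2}$$

Since $b>1$ and $\lambda=m^{-1/2}$, Proposition 3 and (3.2) give $\mathbb E\|\Delta\|_K^2\lesssim\lambda^2$.

The operator $T_{\mathbf x}$ is the average of the operators $\langle\cdot,K_{x_i}\rangle_KK_{x_i}$, whose Hilbert–Schmidt norms are at most $\kappa^2$. Lemma 1 in the space of Hilbert–Schmidt operators gives $\mathbb E\|T_{\mathbf x}-\overline T\|_{HS}^2\lesssim1/m$. That norm dominates the operator norm, so Proposition 2 yields $\mathbb E\|T-T_{\mathbf x}\|\lesssim\lambda$.

Taking square roots in (4.2) and applying the Cauchy–Schwarz inequality, we get $\mathbb E\|f\|_\rho\lesssim\sqrt\lambda$. Finally, $f_{\mathbf z,\lambda}-f_\rho=f-w$, and $\|w\|_\rho\lesssim\sqrt\lambda=m^{-1/4}$ by Proposition 1. □

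## 5. Bounding the error from below

This section is independent of the preceding proofs. It shows that the correction for $b>1$ is necessary.

**Proof of Theorem 3.** Let $h_k=\log(k+2)>1$ for $k\ge1$, and let $\{e_k\}$ be the standard basis of $\ell^2$. Take
$$u_k=e_k/h_k,\qquad X=\{0\}\cup\{u_k:k\ge1\},\qquad K(x,x')=\langle x,x'\rangle_{\ell^2}.$$
In the $\ell^2$ metric, $X$ is compact and $K$ is Lipschitz. The left side of (1.5) equals $|\langle u-u',v-v'\rangle|$, so the kernel condition holds for every $0<s\le1$. The space $\mathscr H_K$ consists of the functions with $f(0)=0$ and $\|f\|_K^2=\sum_kh_k^2f(u_k)^2<\infty$. In particular, for every integer $q\ge1$,

$$\|f\|_K\ge\frac1{\sqrt q}\sum_{q<k\le2q}|f(u_k)|.\tag{5.1}$$

Let $\rho_X$ give $u_k$ the mass $p_k=c_0/(kh_k^2)$, where $c_0$ makes the total mass one. The $p_k$ decrease, so $p_k\le1/k$. The operator $L_K$ multiplies $f(u_k)$ by $\mu_k=p_k/h_k^2$. Take $g_\rho\equiv1$, so that $f_\rho(u_k)=\mu_k^r$.

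Draw the $x_i$ independently from $\rho_X$, and set $y_i=f_\rho(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are uniform signs independent of each other and of the inputs. Then $|y_i|\le2$, and (1.2)–(1.4) hold for every $b>0$.

Problem (1.1) separates over the points $u_k$. With $N_k=\#\{i\le m:x_i=u_k\}$, its solution is

$$f_{\mathbf z,\lambda}(u_k)=\frac{\sum_{i:\,x_i=u_k}y_i}{N_k+m\lambda h_k^2}.\tag{5.2}$$

Put $n=\lceil m^{1/(2r+1)}\rceil\le m$ and $h=h_{2m}\lesssim\log m$.

*Case 1: $\lambda\ge1/n$.* For $n<k\le2n$ we have $\mu_k\le\lambda$. By (5.2), Jensen's inequality and $\mathbb EN_k=mp_k$,
$$\mathbb Ef_{\mathbf z,\lambda}(u_k)=\mu_k^r\,\mathbb E\frac{N_k}{N_k+m\lambda h_k^2}\le\mu_k^r\,\frac{\mu_k}{\mu_k+\lambda}\le\frac12f_\rho(u_k).$$
So (5.1) with $q=n$ gives
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\ge\tfrac12\sqrt n\,\mu_{2n}^r\gtrsim h^{-4r}n^{1/2-r}\gtrsim h^{-6}m^{-(r-1/2)/(2r+1)}.$$

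*Case 2: $\lambda<1/n$.* For $m<k\le2m$, consider the event that $u_k$ is sampled exactly once and the corresponding sign is $-1$. Since $p_k\le1/(m+1)$, its probability is
$$\tfrac12mp_k(1-p_k)^{m-1}\ge\frac{c_0}{4\mathrm eh^2}.$$
On this event, (5.2) gives
$$f_\rho(u_k)-f_{\mathbf z,\lambda}(u_k)=\frac{1+m\lambda h_k^2\mu_k^r}{1+m\lambda h_k^2}\ge\frac{n}{2mh^2}.$$
So (5.1) with $q=m$ gives
$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\gtrsim\frac{n}{h^4\sqrt m}\ge h^{-4}m^{-(r-1/2)/(2r+1)}.$$

The constants in both cases are independent of $\lambda$, and the theorem follows. □
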